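# Sandwich Approximation of Univariate Convex Functions with a Nearly Optimal Number of Evaluations

Claude

*Autonomous unpublished manuscript*

In this article we lower the number of evaluations needed to enclose a convex function $h$ between piecewise linear bounds that differ by at most $\varepsilon$. The function is continuous on an interval of length $T$, its slope increases by a finite amount $D$, and an evaluation returns its value and one-sided derivatives. A new partition rule needs at most $\sqrt{5DT/(7\varepsilon)}+2$ evaluations. The constant $5/7$ replaces the constant $9/8$ of Burkard, Hamacher, and Rote and the constant $1$ of Rote. No deterministic algorithm has a worst-case constant below $5/8$, so the leading term is within 7% of the best possible. A second algorithm uses $\frac12\int\sqrt{h''/\varepsilon}+o(\varepsilon^{-1/2})$ evaluations for each fixed $h$ as $\varepsilon\to0$, without any smoothness assumption, and this leading term is optimal for every $h$.

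## 1. INTRODUCTION

The value function of a parametric linear program and the efficient curve of a bicriteria linear program are convex, and each of their points costs the solution of an optimization problem. The sandwich algorithm approximates such a function $h$ on $[a,b]$ by evaluating it at a sequence of knots. The chords between neighboring knots give an upper bound $u$, and the tangents give a lower bound $l$. One wants to reach

$$l(t)\le h(t)\le u(t)\quad\text{and}\quad u(t)-l(t)\le\varepsilon\qquad\text{for all } a\le t\le b$$

with a small number $M$ of evaluations. Let $T=b-a$, and let $D$ be the total increase in slope. We say that an algorithm has *constant* $C$ if $M\le(1+o(1))\sqrt{CDT/\varepsilon}$ as $DT/\varepsilon\to\infty$, uniformly in $h$.

Burkard, Hamacher, and Rote [1, Theorem 2.3] proved

$$M\le\max\left(2,\left\lceil\sqrt{9DT/(8\varepsilon)}\right\rceil\right)$$

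for interval bisection and slope bisection. Rote [8] also analyzed the maximum error rule and the chord rule, which have constant $1$. None of these four rules has a smaller constant. On a parabola they all cut at midpoints, so they use about $\sqrt{DT/\varepsilon}$ knots when $DT/\varepsilon$ is just above a power of $4$. The parabola also gives the usual lower bound $1/4$ for arbitrary algorithms.

Guérin, Marcotte, and Savard [3] found a worst-case optimal procedure for the error in the integral sense. In [4] they proposed an improvement of the sandwich algorithm for the uniform norm, based on dynamic programming; we know of no proof of a constant below $1$ for it or for any other method. Daskalakis, Diakonikolas, and Yannakakis [2] compare the chord algorithm with the best approximation of the given instance, up to constant factors. Lammel and Küfer [5] study convergence rates for several objectives. For smooth functions that are known in advance, it is classical that the best knots have density proportional to $\sqrt{h''}$; see Phillips [7] and, for convex curves, McClure and Vitale [6].

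We narrow the range for the best constant from $[1/4,\,1]$ to $[5/8,\,5/7]$. Theorem 2.2 gives an explicit algorithm with

$$M\le\max\left(2,\left\lceil\sqrt{5DT/(7\varepsilon)}+\tfrac12\right\rceil\right).$$

Theorem 2.4 shows that every deterministic algorithm needs more than $\sqrt{5DT/(8\varepsilon)}$ evaluations on some function. This function depends on $\varepsilon$. If $h$ is fixed and $\varepsilon\to0$, the constant drops to $1/4$ or less: Theorem 2.5 gives an algorithm with

$$\sqrt\varepsilon\,M\ \longrightarrow\ \frac12\int_a^b\sqrt{h''(t)}\,dt\ \le\ \sqrt{DT/4},$$

where $h''$ is the derivative that exists almost everywhere. The limit is the same as for the best knots chosen with full knowledge of $h$. The worst-case constant of this second algorithm can be made arbitrarily close to $5/7$.

As in [8], we bound the work left in an interval by induction over the cuts, and we share with [3, 4] the view of the problem as a game against the evaluations. The gain comes from describing an interval by two numbers, instead of only the product of its length and its slope increase, and from choosing each cut for a prescribed number of remaining pieces.

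Section 2 contains the algorithms and the bounds. Section 3 draws the consequence for separable convex programs, and Section 4 states what remains open.

## 2. THE SANDWICH ALGORITHM WITH THE RANK RULE

### 2.1. Preliminaries

As in [1], $h:[a,b]\to\mathbb R$ is convex and continuous, with one-sided derivatives $h^-$ and $h^+$, and $D=h^-(b)-h^+(a)$ is finite. An *evaluation* returns the exact value and one-sided derivatives at one point. An *algorithm* is given $\varepsilon>0$, evaluates $h$ at $a$ and $b$ and then at points of its choice, and must return valid bounds for every such $h$. The count $M$ includes $a$ and $b$. We put $R=DT/\varepsilon$.

Let $\mu$ be the measure on $(a,b)$ with $\mu((s,t))=h^-(t)-h^+(s)$. The *state* of an interval $I=[s,t]$ is the pair of nonnegative numbers

$$p=\frac{h(s)-h(t)+h^-(t)(t-s)}{\varepsilon}=\frac1\varepsilon\int_{(s,t)}(y-s)\,d\mu(y),$$

$$q=\frac{h(t)-h(s)-h^+(s)(t-s)}{\varepsilon}=\frac1\varepsilon\int_{(s,t)}(t-y)\,d\mu(y).$$

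It is known once $s$ and $t$ have been evaluated. We write $A=p+q=|I|\,\mu(I^\circ)/\varepsilon$, where $I^\circ$ is the interior of $I$. For $I=[a,b]$ we have $A=R$.

On $I$, let $u$ be the chord and $l$ the maximum of the two end tangents. If $A=0$, they coincide. Otherwise the tangents meet at $s+|I|p/A$, where $u-l$ takes its largest value

$$E(I)=\varepsilon\,\frac{pq}{p+q}\le\frac{\varepsilon A}{4}.\tag{1}$$

The inequality is Lemma 2.1 of [1]. We call $I$ *finished* if $E(I)\le\varepsilon$, that is, if $(p-1)(q-1)\le1$. Since $p$ and $q$ do not decrease when $I$ is enlarged, neither does $E$.

An algorithm can stop only when all intervals between neighboring knots are finished. Indeed, on such an interval we may replace $h$ by $l$, or by $\max(l,u-\tau)$ with small $\tau>0$, without changing any evaluation. These two functions differ by $E(I)-\tau$ at one point.

Now cut $I$ at $s+x|I|$, where $0<x<1$, and put $\bar x=1-x$ and $k=x/\bar x$. The subscripts $1$ and $2$ refer to the left and the right part. Splitting the two integrals gives

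$$p\ge p_1+p_2+k(p_2+q_2),\qquad q\ge q_1+q_2+\frac{p_1+q_1}{k},\tag{2}$$

with equality if $\mu$ has no atom at the cut. For $\alpha,\beta\ge0$ and $w=\alpha x+\beta\bar x$, it follows that

$$\alpha p+\beta q\ge\frac{wp_1+\beta q_1}{x}+\frac{\alpha p_2+wq_2}{\bar x}.\tag{3}$$

In particular, $A\ge A_1/x+A_2/\bar x$.

### 2.2. The Rank Rule

Put $v_1=1$, $v_2=4.8$, and $v_3=9.5$. The *rank* $\nu$ of an interval is the smallest $n\in\{1,2,3\}$ with

$$(p-1)(q-1)\le v_n^2 .$$

If there is no such $n$, the rank is the smallest integer $n\ge4$ with $A\le14n-21$.

The intervals of rank $1$ are the finished ones, and all others have $p,q>1$. By the inequality of the arithmetic and geometric means, for $n\in\{1,2,3\}$ and $\alpha,\beta>0$,

$$\nu>n\quad\Longrightarrow\quad\alpha p+\beta q>\alpha+\beta+2v_n\sqrt{\alpha\beta}.\tag{4}$$

Thus ranks of at least $2$, $3$, and $4$ imply $A>4$, $A>11.6$, and $A>21$, respectively. Together with the definition of the higher ranks, this shows that every interval satisfies

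$$A>14\nu-35.\tag{5}$$

For $n\in\{1,2,3\}$ let

$$\varphi_n(x)=\frac{1+x+2v_n\sqrt x}{1-x}.$$

This function increases from $1$ to $\infty$ on $(0,1)$, and it is inverted by solving a quadratic equation in $\sqrt x$.

The *rank rule* cuts an unfinished interval with $p\le q$ at the following relative position $x$. If $p>q$, the rule is applied to the mirror image of the interval, which exchanges $p$ and $q$.

| Rank | Position of the cut |
|---|---|
| $2$ | the solution of $\varphi_1(x)=p$ |
| $3$ | the solution of $\varphi_2(x)=p$ |
| $4$ | the solution of $\varphi_2(x)=p-1$ |
| $5$ | $x=5/13$ if $p\le22.8$, and $x=7/17$ otherwise |
| $\ge6$ | $x=1/2$ |

**Algorithm 1.**

1. Evaluate $h$ at $a$ and $b$. Let $m$ be the smallest positive integer with $35m(m+1)\ge R$.
2. Divide $[a,b]$ into $m$ equal intervals, and evaluate $h$ at the division points.
3. While some interval is unfinished, cut it by the rank rule and evaluate $h$ at the cut.

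### 2.3. The Convergence Rate

The analysis rests on the following lemma, whose proof is given at the end of this subsection.

LEMMA 2.1: The rank rule is well defined, and it cuts an interval of rank $n\ge2$ into two parts whose ranks satisfy $\nu_1+\nu_2\le n$.

By induction, Step 3 turns an interval of rank $n$ into at most $n$ finished intervals. Let $N=M-1$ be the final number of intervals.

If $R\le4$, then $N=1$ by (1). If $4<R\le35$, then $m=1$ and the rank is at most $4$. The thresholds $4$, $11.6$, and $21$ give

$$N<\sqrt{5R/7}+\tfrac12,\tag{6}$$

since $\sqrt{20/7}>1.5$, $\sqrt{58/7}>2.5$, and $\sqrt{15}>3.5$.

Now let $R>35$ and $z=\sqrt{R/35}$. The values $A$ of the $m$ intervals of Step 2 add up to at most $R/m$. Summing (5) over these intervals, we obtain

$$N<\frac{5m}{2}+\frac{R}{14m}=5z+\frac52\cdot\frac{(z-m)^2}{m}.$$

We have $m(m-1)<z^2\le m(m+1)$, and $z<m$ is possible only for $m\ge2$. Hence $(z-m)^2/m\le(\sqrt2-1)^2<1/5$. As $5z=\sqrt{5R/7}$, inequality (6) holds again. This proves our main result.

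THEOREM 2.2: Let $h$ be convex and continuous on an interval of length $T$, with finite slope increase $D$. Algorithm 1 finds piecewise linear convex functions $l\le h\le u$ with $u-l\le\varepsilon$, and its number of evaluations satisfies

$$M\le\max\left(2,\left\lceil\sqrt{\frac{5DT}{7\varepsilon}}+\frac12\right\rceil\right).$$

If a budget of $M\ge2$ evaluations is prescribed instead, we choose $\varepsilon$ accordingly after the first two evaluations and obtain

$$\max_{a\le t\le b}\,(u(t)-l(t))\le\frac57\cdot\frac{DT}{(M-\frac12)^2}.$$

PROOF (of Lemma 2.1): By symmetry let $p\le q$. The first inequality of (2) reads $p\ge p_1+(p_2+xq_2)/\bar x$, and the second is its mirror image. So (4) gives, for $i\in\{1,2,3\}$,

$$\nu_2>i\ \Longrightarrow\ p>p_1+\varphi_i(x),\qquad \nu_1>i\ \Longrightarrow\ q>q_2+\varphi_i(\bar x).\tag{7}$$

Recall that $p_1>1$ if $\nu_1\ge2$, and $q_2>1$ if $\nu_2\ge2$. We shall also use that sums and products of log-convex functions are log-convex. In each case we suppose that $\nu_1+\nu_2>n$ and derive a contradiction.

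*Case $n=2$.* The cut exists because $p>1$. By (7), $\nu_2=1$. Hence $\nu_1\ge2$ and $q>\varphi_1(\bar x)$, so

$$(p-1)(q-1)>(\varphi_1(x)-1)(\varphi_1(\bar x)-1)=4(1+x^{-1/2})(1+\bar x^{-1/2}).$$

The right side is log-convex and symmetric about $1/2$. It is therefore at least $4(1+\sqrt2)^2>4.8^2$, which contradicts $n=2$.

*Case $n=3$.* Here $1<p\le10.5<\varphi_2(0.36)$, so $0<x<0.36$. By (7), $\nu_2\le2$. Thus either $\nu_2=2$ and $\nu_1\ge2$, or $\nu_1\ge3$. Since $\varphi_2(\bar x)-\varphi_1(\bar x)=7.6\sqrt{\bar x}/x>1$, both alternatives give $q>1+\varphi_1(\bar x)$. Therefore

$$(p-1)(q-1)>(\varphi_2(x)-1)\varphi_1(\bar x)=2(1+4.8x^{-1/2})(1+\bar x^{-1/2})^2=:g(x).$$

The function $\log g$ is convex, and its derivative at $0.36$ is $-100/81+125/144<0$. Hence $g(x)\ge g(0.36)=91.125>9.5^2$, a contradiction.

*Case $n=4$.* From $(p-1)(q-1)>9.5^2$ and $p+q\le35$ we get $2.6<p-1\le16.5$. Since

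$$\varphi_2(1/81)=2.105,\qquad\varphi_2(1/2)=3+9.6\sqrt2>16.5,$$

the cut exists and $1/81<x<1/2$. For $y\in\{x,\bar x\}$ it follows that $\varphi_3(y)-\varphi_2(y)=9.4\sqrt y/(1-y)>1$.

If $\nu_2\ge4$, or if $\nu_2=3$ and $\nu_1\ge2$, then (7) gives $p>1+\varphi_2(x)$, contrary to the choice of $x$. So either $\nu_2=2$ and $\nu_1\ge3$, or $\nu_1\ge4$. Both alternatives give $q>1+\varphi_2(\bar x)$. With $\psi(x)=1+9.6x^{-1/2}+x^{-1}$, log-convexity yields

$$(p-1)(q-1)>\varphi_2(x)\varphi_2(\bar x)=\psi(x)\psi(\bar x)\ge\psi(1/2)^2>16.5^2 .$$

Then $p+q>35$, a contradiction.

*Case $n=5$.* Here $A\le49$ and $p\le24.5$. If $\nu_1\ge4$, then $A>21/x\ge51$. If $\nu_2\ge5$, then $A>35/\bar x>56$. There remain the possibilities $\nu_1\ge2,\ \nu_2\ge4$ and $\nu_1\ge3,\ \nu_2\ge3$.

For $\nu_1>i$ and $\nu_2>j$ with $i,j\in\{1,2,3\}$, inequalities (3) and (4) give

$$\alpha p+\beta q>\frac{w+\beta+2v_i\sqrt{w\beta}}{x}+\frac{\alpha+w+2v_j\sqrt{\alpha w}}{\bar x}.\tag{8}$$

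Each row of the following table contradicts (8). The last column uses $A\le49$, together with $p\le22.8$ for $x=5/13$ and $22.8<p\le24.5$ for $x=7/17$.

| $x$ | $(i,j)$ | $(\alpha,\beta,w)$ | Right side of (8) | Left side of (8) |
|---|---|---|---|---|
| $5/13$ | $(1,3)$ | $(14,1,6)$ | $>346$ | $13p+A\le345.4$ |
| $5/13$ | $(2,2)$ | $(1,1,1)$ | $=49.01$ | $A\le49$ |
| $7/17$ | $(1,3)$ | $(20,3,10)$ | $>565$ | $17p+3A\le563.5$ |
| $7/17$ | $(2,2)$ | $(10,27,20)$ | $>937$ | $27A-17p\le935.4$ |

*Case $n\ge6$.* Here $2(A_1+A_2)\le A\le14n-21$. For $n=6$ this gives $A_1+A_2\le31.5$. But either one part has rank at least $5$, so that $A_1+A_2>35$, or the ranks are $4$ and at least $3$, so that $A_1+A_2>32.6$. For $n\ge7$, inequality (5) gives $2(A_1+A_2)>28n-112\ge14n-21$. ∎

### 2.4. A Lower Bound for All Deterministic Algorithms

We construct an adversary who answers the evaluations. In this subsection all states are multiplied by $5/4$. This does not affect (2), and an interval is now finished exactly when $pq/(p+q)\le5/4$.

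Put $\rho_1=\rho_2=0$, $\rho_3=\rho_4=1/3$, and $\rho_n=1/2$ for $n\ge5$. Define

$$P_n=n(n-1)-\rho_n\quad(n\ge1),\qquad B_1=0,\qquad B_n=2n^2-\tfrac83\quad(n\ge2).$$

Then $2P_n\le B_n$. Let $\mathcal K_n$ be the segment

$$\{(p,q):\ p+q=B_n,\ \ p\ge P_n,\ \ q\ge P_n\},$$

except that we add to $\mathcal K_2$ the two points $(25/12,\,25/8)$ and $(25/8,\,25/12)$. Thus $\mathcal K_1=\{(0,0)\}$. For $n\ge2$, every point of $\mathcal K_n$ satisfies $pq/(p+q)\ge5/4$: equality holds at the endpoint $(2,10/3)$ and at the added points, and $P_n\ge17/3$ for $n\ge3$.

Again we postpone the proof of the central lemma.

LEMMA 2.3: Let $n\ge2$, $(p,q)\in\mathcal K_n$, and $k>0$. Then there are positive integers $i,j$ with $i+j=n$ and points $(p_1,q_1)\in\mathcal K_i$, $(p_2,q_2)\in\mathcal K_j$ that satisfy (2).

The adversary keeps a piecewise linear convex function that agrees with all answers given so far. Each interval between neighboring knots carries a label $n$, and its state exceeds some point of $\mathcal K_n$ strictly in both coordinates. Note that any state with $p,q>0$ is produced by a single atom of $\mu$ inside the interval.

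Suppose that the algorithm asks for a point inside an interval with label $n$. If $n\ge2$, take $i,j$ and the two points from Lemma 2.3. If $n=1$, take $i=j=1$ and the point $(0,0)$ twice. For the actual state of the interval, both inequalities (2) are then strict, so they remain true when $p_1,q_1,p_2,q_2$ are all increased slightly. Next increase $p_2$, which occurs only in the first inequality, and $q_1$, which occurs only in the second, until both become equations.

The adversary replaces $\mu$ inside the interval by two atoms that produce these states on the two parts. The state of the whole interval is unchanged, and so are its mass and first moment. Hence all earlier answers remain correct. The adversary answers from the new function and labels the parts $i$ and $j$.

The sum of the labels never decreases, and an interval with label at least $2$ is unfinished. So if $[a,b]$ has label $n$, the algorithm cannot stop before there are $n$ intervals. Starting with one atom of mass $D$ at the midpoint, the adversary can assign the label $n\ge2$ whenever $\frac54R>B_n$. We have obtained the following theorem.

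THEOREM 2.4: Let $D,T,\varepsilon>0$, and let $n\ge2$ be an integer with $DT/\varepsilon>\frac85(n^2-\frac43)$. For every deterministic algorithm there is a piecewise linear convex function with these values of $D$ and $T$ on which it makes at least $n+1$ evaluations. In particular, for all $D,T,\varepsilon>0$ its worst case satisfies

$$M>\sqrt{\frac{5DT}{8\varepsilon}}.$$

For the last assertion take $n=\lfloor\sqrt{5R/8}\rfloor$; if $n\le1$, it follows from $M\ge2$. The leading terms in Theorems 2.2 and 2.4 differ by the factor $\sqrt{8/7}<1.07$.

PROOF (of Lemma 2.3): For $n=2$ take $i=j=1$.

Let $n=3$, so that $p+q=46/3$ and $p,q\ge17/3$. The points $(0,0)$ and $(25/12,\,25/8)$, in this order, satisfy (2) if $p-\frac{25}{12}\ge\frac{125}{24}k$. The points $(25/8,\,25/12)$ and $(0,0)$ satisfy (2) if $q-\frac{25}{12}\ge\frac{125}{24k}$. One of these conditions holds, because

$$\left(p-\tfrac{25}{12}\right)\left(q-\tfrac{25}{12}\right)\ge\tfrac{43}{12}\cdot\tfrac{91}{12}=\tfrac{15652}{576}>\left(\tfrac{125}{24}\right)^2 .$$

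From now on let $n\ge4$. We use only the segments, and we write $j=n-i$ and $x=k/(1+k)$. On the segments, $p_1+p_2$ takes every value $y$ with $P_i+P_j\le y\le B_i+B_j-P_i-P_j$, and (2) becomes

$$B_i+B_j+B_i/k-q\le y\le p-kB_j .$$

A suitable $y$ therefore exists if the following three conditions hold:

$$\begin{aligned}
&(\mathrm a_i)\qquad p-P_i-P_j\ge kB_j,\\
&(\mathrm b_i)\qquad q-P_i-P_j\ge B_i/k,\\
&(\mathrm c_i)\qquad B_i(1+1/k)+B_j(1+k)\le B_n .
\end{aligned}$$

We establish three claims.

*Claim I.* Condition $(\mathrm a_i)$ holds if $x\le i/n$ or $j=1$. Condition $(\mathrm b_i)$ holds if $x\ge i/n$ or $i=1$.

The left side of $(\mathrm a_i)$ is at least $2ij+\rho_i+\rho_j-\rho_n>0$, which settles $j=1$. For $j\ge2$ and $x\le i/n$ we have $k\le i/j$, so $kB_j\le2ij-8i/(3j)$. If $j\ge5$, then $\rho_j=\rho_n$. If $j\le4$, then $8i/(3j)\ge2/3>\rho_n$. In both cases $(\mathrm a_i)$ follows. The statement on $(\mathrm b_i)$ is symmetric.

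*Claim II.* Condition $(\mathrm c_i)$ holds if $i,j\ge2$ and $|i-nx|\le1$. Moreover, $(\mathrm a_1)$ implies $(\mathrm c_1)$, and $(\mathrm b_{n-1})$ implies $(\mathrm c_{n-1})$.

For $i,j\ge2$, condition $(\mathrm c_i)$ is equivalent to $(i-jk)^2\le\frac43(1+k+k^2)$. Now $i-jk=(i-nx)(1+k)$, and $(1+k)^2\le\frac43(1+k+k^2)$ for all $k$. This proves the first statement. For $i=1$ we have $P_n+P_j\ge2j^2-1>B_j$, so $(\mathrm a_1)$ gives

$$kB_j\le p-P_j\le B_n-P_n-P_j\le B_n-B_j .$$

This is $(\mathrm c_1)$. The case $j=1$ is symmetric.

*Claim III.* For $1\le i\le n-2$, at least one of $(\mathrm a_i)$ and $(\mathrm b_{i+1})$ holds.

Their left sides $X=p-P_i-P_j$ and $Y=q-P_{i+1}-P_{j-1}$ are positive. So it suffices to show that

$$G:=XY-B_{i+1}B_j\ge0 .$$

Along $\mathcal K_n$ the function $G$ is concave, and we need only check the endpoints. The substitution $(i,j)\mapsto(j-1,i+1)$ exchanges their roles, so we may assume $p=P_n$. Then

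$$X=2ij+\xi,\qquad Y=2ij+4j-\zeta,$$

where $\xi=\rho_i+\rho_j-\rho_n$ and $\zeta=\frac{14}3-\rho_{i+1}-\rho_{j-1}-\rho_n$. With $\sigma_r=1-\rho_r-\rho_{r+1}$, expansion gives

$$G=\tfrac43(j-2i)^2-2ij(\sigma_i+\sigma_{j-1})+\xi(4j-\zeta)+\tfrac{32}3i-\tfrac{16}9 .\tag{9}$$

Here $\sigma_1,\dots,\sigma_4$ are $1,\frac23,\frac13,\frac16$, and $\sigma_r=0$ for $r\ge5$.

First let $i\ge3$. Then $\rho_n=\frac12$ and $3\le\zeta\le\frac{14}3$, so

$$\xi(4j-\zeta)=4j\rho_i-\zeta\rho_i-(\tfrac12-\rho_j)(4j-\zeta)\ge4j\rho_i-\tfrac73-\tfrac52 .$$

Also $j\sigma_{j-1}\le2$ and $4\rho_i-2i\sigma_i\ge-\frac23$. With the integer $d=j-2i$, equation (9) yields

$$G\ge\tfrac43d^2-\tfrac23j+\tfrac{20}3i-7=\left(\tfrac43d^2-\tfrac23d\right)+\tfrac{16}3i-7>0 .$$

Next let $i\le2$ and $j\ge6$. Then $\xi=\sigma_{j-1}=0$, and $G$ equals

$$\tfrac43(j-2)^2-2j+\tfrac{80}9\quad(i=1),\qquad\tfrac43(j-4)^2-\tfrac83j+\tfrac{176}9\quad(i=2).$$

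Both expressions are positive at $j=6$ and increase from there.

The remaining seven pairs are checked directly:

| $(i,j)$ | $X$ | $Y$ | $9XY$ | $9B_{i+1}B_j$ |
|---|---|---|---|---|
| $(1,3)$ | $6$ | $41/3$ | $738$ | $736$ |
| $(1,4)$ | $47/6$ | $121/6$ | $1421.75$ | $1408$ |
| $(1,5)$ | $10$ | $157/6$ | $2355$ | $2272$ |
| $(2,2)$ | $23/3$ | $12$ | $828$ | $736$ |
| $(2,3)$ | $71/6$ | $121/6$ | $2147.75$ | $2116$ |
| $(2,4)$ | $95/6$ | $57/2$ | $4061.25$ | $4048$ |
| $(2,5)$ | $20$ | $73/2$ | $6570$ | $6532$ |

This proves Claim III.

We can now choose the index. If $x\le1/n$, then $i=1$ satisfies all three conditions by Claims I and II. If $x\ge1-1/n$, the same holds for $i=n-1$. Otherwise $i/n\le x\le(i+1)/n$ for some $1\le i\le n-2$. Claim I gives $(\mathrm b_i)$ and $(\mathrm a_{i+1})$. By Claim III, one of the indices $i$ and $i+1$ satisfies both (a) and (b), and by Claim II it also satisfies (c). ∎

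### 2.5. The Optimal Rate for a Fixed Function

Let $M_0(h,\varepsilon)$ be the smallest number of knots of a partition of $[a,b]$ into finished intervals. By Section 2.1, every algorithm makes at least $M_0(h,\varepsilon)$ evaluations on $h$.

The next algorithm estimates the curvature on a coarse grid and tries the classical knot density, with a safety margin $\eta$. Since $h$ may be arbitrarily irregular, we do not prescribe the margin. We let it grow by the total length of the trial intervals that fail.

If $D=0$, two evaluations suffice. Otherwise we replace $h(t)$ by $h(a+Tt)/(DT)$ and $\varepsilon$ by $\varepsilon/(DT)$. This preserves all states and the integral $\int\sqrt{h''/\varepsilon}$. So we may assume that $[a,b]=[0,1]$, $D=1$, and $\varepsilon=1/R$.

**Algorithm 2** (with a parameter $0<\delta<1$).

1. Divide $[0,1]$ into $m=\lceil R^{1/4}\rceil$ equal cells and evaluate $h$ at their endpoints. For each cell $I$ put $d_I=m\,\mu(I^\circ)$. Set $\eta=1/m$.
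2. Treat the cells $I$ from left to right, as follows.
   - If $\eta>\delta$, apply Algorithm 1 to $I$.
   - Otherwise divide $I$ into $\lceil\sqrt{R(d_I+\eta)}/(2m)\rceil$ equal pieces and evaluate $h$ at the division points. Call the unfinished pieces *failed*. Apply Algorithm 1 to each of them, and then add their total length to $\eta$.

THEOREM 2.5: Let $h$ be convex and continuous on $[a,b]$, with finite slope increase $D$. Algorithm 2 finds $l\le h\le u$ with $u-l\le\varepsilon$, and its number $M$ of evaluations has the following properties.

(a) For all such $h$ and all $\varepsilon>0$, with $R=DT/\varepsilon$,

$$M\le\left(\sqrt{5/7}+\tfrac32\sqrt\delta\right)\sqrt R+\tfrac32R^{3/8}+R^{1/4}+2 .$$

(b) For fixed $h$ and $\delta$,

$$\lim_{\varepsilon\to0}\sqrt\varepsilon\,M=\lim_{\varepsilon\to0}\sqrt\varepsilon\,M_0(h,\varepsilon)=\frac12\int_a^b\sqrt{h''(t)}\,dt\le\sqrt{DT/4}.$$

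In particular, $M/M_0\to1$ unless $h''=0$ almost everywhere.

PROOF: The case $D=0$ is trivial, so we use the normalization above. Let $\eta^*$ be the final value of $\eta$. One cell adds at most $1/m$ to $\eta$, so $\eta^*\le\delta+1/m$. Let $f_m$ be the step function with value $d_I$ on $I$. Then $\int f_m\le1$.

By Theorem 2.2, Algorithm 1 makes at most $\sqrt{\frac57R\,|J|\,\mu(J^\circ)}$ evaluations inside an interval $J$. By the Cauchy–Schwarz inequality, all failed pieces together cost at most $\sqrt{R\eta^*}$. The division of a cell into pieces costs at most $\sqrt R(\sqrt{d_I}+\sqrt{\eta^*})/(2m)$. A cell given directly to Algorithm 1 costs at most $\sqrt{\frac57Rd_I}/m$. Hence

$$M\le m+1+c\sqrt R\int_0^1\sqrt{f_m}\,dt+\tfrac32\sqrt{R\eta^*}.\tag{10}$$

Here we may take $c=\sqrt{5/7}$ in general, and $c=1/2$ if $\eta^*\le\delta$. Since $\int\sqrt{f_m}\le1$ and $R/m\le R^{3/4}$, part (a) follows.

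For (b) we use Lebesgue's theorem that a monotone function is differentiable almost everywhere. At almost every $t$ it gives

$$h^\pm(y)=h'(t)+h''(t)(y-t)+o(|y-t|),$$

and $\int h''\le D$. Fix such a *regular* point $t$, and let $J$ run through intervals that contain $t$, with $|J|\to0$. Then $\varepsilon p$ and $\varepsilon q$ both equal $\frac12h''(t)|J|^2+o(|J|^2)$. By (1),

$$\frac{\mu(J^\circ)}{|J|}\to h''(t),\qquad\frac{E(J)}{|J|^2}\to\frac{h''(t)}4 .\tag{11}$$

We claim that $\eta^*\to0$ as $\varepsilon\to0$. Fix $\theta>0$, and call a failed piece *late* if it was created while $\eta\ge\theta$. A late piece $J$ in the cell $I$ satisfies $R|J|^2\le4/(d_I+\theta)$. Being unfinished, it also satisfies $R|J|\,\mu(J^\circ)>4$. Therefore

$$\frac{\mu(J^\circ)}{|J|}>\frac{\mu(I^\circ)}{|I|}+\theta .$$

Both intervals have length at most $1/m$. By (11), a given regular point lies in no late piece once $\varepsilon$ is small enough. By dominated convergence, the total length of the late pieces tends to $0$. Since $\eta^*$ is at most $\theta+1/m$ plus this length, we get $\limsup\eta^*\le\theta$. This proves the claim.

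By (11), $\sqrt{f_m}\to\sqrt{h''}$ almost everywhere. These functions are bounded in $L^2[0,1]$, hence uniformly integrable, so their integrals converge as well. For small $\varepsilon$ we may use (10) with $c=1/2$, and we obtain

$$\limsup_{\varepsilon\to0}\sqrt\varepsilon\,M\le\frac12\int_0^1\sqrt{h''}\,dt .$$

For the reverse inequality, take a partition with $M_0$ knots, and let $J_\varepsilon(t)$ be an interval of it that contains $t$. Then

$$\sqrt\varepsilon\,(M_0-1)=\int_0^1\frac{\sqrt\varepsilon}{|J_\varepsilon(t)|}\,dt\ge\int_0^1\frac{\sqrt{E(J_\varepsilon(t))}}{|J_\varepsilon(t)|}\,dt .$$

Let $t$ be regular with $h''(t)>0$. By (11), the intervals $[t-r,t]$ and $[t,t+r]$ have positive error for all small $r>0$. As $E$ is monotone, $J_\varepsilon(t)$ contains neither of them when $\varepsilon$ is small. Hence $|J_\varepsilon(t)|\to0$, and the last integrand tends to $\frac12\sqrt{h''(t)}$. Fatou's lemma gives

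$$\liminf_{\varepsilon\to0}\sqrt\varepsilon\,M_0\ge\frac12\int_0^1\sqrt{h''}\,dt .$$

Since $M_0\le M$, both limits exist and have the stated value. The bound $\sqrt{DT/4}$ follows from the Cauchy–Schwarz inequality. ∎

By Theorem 2.4, the convergence in (b) cannot be uniform over the functions with given $D$ and $T$.

## 3. SEPARABLE CONVEX PROGRAMS

We turn to the application considered in [1]. We wish to minimize $\sum_{j=1}^r h_j(x_j)$ over a nonempty polyhedron contained in the box $\prod_j[a_j,b_j]$. Each $h_j$ satisfies the assumptions of Section 2.1, with parameters $D_j$ and $T_j$.

Put $w_j=(D_jT_j)^{1/3}$ and $W=\sum_jw_j$. If $w_j=0$, then $h_j$ is affine and two evaluations determine it. Otherwise apply Algorithm 1 to $h_j$ with tolerance $\varepsilon w_j/W$. The resulting upper bounds satisfy $0\le\sum_j(u_j-h_j)\le\varepsilon$ on the box. Minimizing $\sum_ju_j(x_j)$ is a linear program, and its solution is within $\varepsilon$ of the optimal value of the original problem. Summing the bounds of Theorem 2.2, we obtain the following.

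COROLLARY 3.1: A feasible point whose value is within $\varepsilon$ of the optimum can be found with one linear program and at most

$$2r+\sqrt{\frac5{7\varepsilon}}\left(\sum_{j=1}^r(D_jT_j)^{1/3}\right)^{3/2}$$

evaluations of the functions $h_j$.

## 4. CONCLUDING REMARKS

The best worst-case constant for deterministic algorithms lies between $5/8$ and $5/7$; we have not determined its exact value. Both bounds come from the two inequalities (2), and a finer description of the states that need a given number of pieces may narrow the gap further. Theorem 2.4 does not cover randomized algorithms.

Unlike the four classical rules, our algorithms use the tolerance, or the budget, to place the knots. It would be of interest to know the best constant for a single sequence of knots that may be stopped at any time.
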